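# Drift and self-stabilization of the Levenberg-Marquardt iteration near non-isolated nonzero-residue minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

When the residue is nonzero, the full-step Levenberg-Marquardt (LM) iteration may fail to converge to a minimizer of $f=\frac12\|F\|^2$ at which an error bound holds. We ask where it goes instead, when $F$ is smooth and the minimizers form a manifold. The LM parameter is $\mu_k=(\|\nabla f(x_k)\|/\eta)^\delta$, with $\eta,\delta\in(0,1]$, and $\theta$ denotes the largest eigenvalue of $\frac12\nabla^2f-J^TJ$, disregarding the common null space of the two terms.

Suppose that $\theta$ is positive and simple, and that the iteration starts in the basin of a stable two-cycle of a frozen model. Stability is automatic for small $\delta$, and for every $\delta<1$ on a hypersurface. Then, for small $\eta$, the parameter $\mu_k$ tunes itself to $\theta$, and the iterates travel along the manifold according to an explicit differential equation.

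If the residual vector is constant on the manifold, this equation is a time change of the gradient flow of $\theta$. If that flow reaches $\theta=0$ with the eigenvalue still simple, the iterates converge after all. If the residual vector varies, every smooth vector field can occur as the drift, and the iterates may circulate forever.

**Keywords.** Levenberg-Marquardt method; Nonlinear least squares; Nonzero residue; Error bound; Non-isolated minimizers; Edge of stability

## 1 Introduction

This work concerns the LM iteration for nonlinear least squares beyond the range of its local convergence theory.

For zero residue, an error bound suffices for quadratic convergence to non-isolated solutions [1, 2]. For nonzero residue, the classical analysis needs a Jacobian of full rank and a small second-order term [3]. Behling, Gonçalves and Santos [4] replaced the rank condition by an error bound on the gradient, and their analysis was extended to singular scaling matrices in [5]. These results still require a combined measure of nonlinearity and residue size to be small, and Example 4 of [4] presents an isolated minimizer where it is not. Safeguarded variants, such as [6], control the parameter through an acceptance test and are not our subject.

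The setting of [4] suggests a question that does not arise for isolated solutions. The measure varies along the solution set, so one minimizer may repel the iteration while another, with the same objective value, attracts it. *Does the iteration find its way from the first to the second?*

The answer depends on whether the residual vector, and not just its norm, is constant along the minimizers. We use the parameter $\|\nabla f\|^\delta$ of [4] with a scale factor $\eta$, and prove the following for smooth problems.

* Let the stability threshold $\theta$ be a positive simple eigenvalue, and let the iteration start in the basin of a stable two-cycle. For small $\eta$, the iterates oscillate across the solution set and drift along it with an explicit velocity (Theorem 1).
* For a constant residual vector, the drift is steepest descent on $\theta$. Near a point where $\theta=0$ is simple and $\nabla\theta\ne0$, LM converges from every starting point, also for $\eta=1$ (Theorem 2). Such points violate the smallness conditions of [4].
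* Together, these facts give convergence to a distant minimizer when $\eta$ is small and the descent curve ends at such a point (Theorem 3).
* For a varying residual vector, the drift can be any smooth vector field (Theorem 4), and the conclusion of Theorem 2 can fail (Example 3).

The closest earlier work concerns gradient methods at the "edge of stability". Arora, Li and Panigrahi [7] showed that normalized gradient descent oscillates across a manifold of minimizers while reducing the largest Hessian eigenvalue. We borrow their two-time-scale viewpoint, and the word self-stabilization comes from [8]. Related analyses include [9, 10, 11, 12]. In particular, Gan [11] obtains convergence of gradient descent after such a drift.

For LM, the matrix $J^TJ$ changes between the two ends of an oscillation, and this contributes to the drift at leading order. As a result, LM can move towards *sharper* minimizers (Example 1), or move along directions in which $f$ is exactly constant (Example 2). We know of no earlier description of this regime for LM.

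Sections 2 and 3 contain the assumptions and the auxiliary results. The main theorems are in Section 4, where constant and varying residual vectors are treated separately. Section 5 gives examples, and Section 6 concludes.

## 2 Assumptions

Let $F:\mathbb R^n\to\mathbb R^m$ be of class $C^\infty$, with Jacobian $J$, and let $f=\frac12\|F\|^2$. We write
$$A=J^TJ,\qquad S=\sum_iF_i\nabla^2F_i,\qquad H=\nabla^2f=A+S .$$
Given $\delta,\eta\in(0,1]$, the LM iteration is
$$(A(x_k)+\mu_kI)d_k=-\nabla f(x_k),\qquad x_{k+1}=x_k+d_k,\qquad \mu_k=\left(\frac{\|\nabla f(x_k)\|}{\eta}\right)^{\delta}. \tag{1}$$
It stops if $\nabla f(x_k)=0$, and we count this as convergence.

**Remark 1.** The choice $\eta=1$ gives the gradient-based parameters of [4]. For other $\eta$, (1) is that same iteration applied to $x\mapsto F(\eta x)/\eta$, after rescaling the variable.

Directional derivatives are denoted by $A'[u]$, $H'[u]$ and $F''[u,v]$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on $\delta$ but never on $\eta$ or $k$.

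**Assumption 1 (A1).** $M$ is a smooth submanifold of codimension $p\ge1$ consisting of local minimizers of $f$. Near each point of $M$ there is $\omega>0$ with $\omega\operatorname{dist}(x,M)\le\|\nabla f(x)\|$.

The manifold structure is itself a consequence of the error bound; see [13, 14]. Let $\mathcal T_z$ and $\mathcal N_z$ be the tangent and normal spaces at $z\in M$, and $P_z$ the orthogonal projector onto $\mathcal T_z$. By A1, $H(z)$ vanishes on $\mathcal T_z$ and is positive definite on $\mathcal N_z$. Every $x$ near $M$ is uniquely $z+e$, with $z\in M$ and $e\in\mathcal N_z$ small, and $\|\nabla f(x)\|$ is comparable to $\|e\|$.

The *threshold* $\theta(z)$ is the largest eigenvalue of
$$\tfrac12H(z)-A(z)=\tfrac12\bigl(S(z)-A(z)\bigr)$$
on the orthogonal complement of $\ker A(z)\cap\ker H(z)$. For a constant $\mu>0$, the eigenvalues of $I-(A+\mu I)^{-1}H$ other than $1$ lie in $(-1,1)$ exactly when $\mu>\theta$. Thus $\theta$ is a signed version of the measure used in [4].

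We write $\nabla\theta$ for the gradient along $M$. Where $\theta$ is simple, with eigenvector $h$,
$$\|h\|^2\,\tau^T\nabla\theta=\tfrac12h^TH'[\tau]h-2(Jh)^TF''[h,\tau],\qquad\tau\in\mathcal T_z. \tag{2}$$

Substituting $x=z+\eta u$ in (1) and letting $\eta\to0$ gives the *frozen map*
$$\Psi_z(u)=u-(A+\|Hu\|^\delta I)^{-1}Hu,\qquad Hu\neq0,$$
with $A$ and $H$ evaluated at $z$. Let $\theta>0$ be simple, put $G=A+\theta I$, and normalize the eigenvector so that
$$Hh=2Gh,\qquad\|Hh\|^\delta=\theta. \tag{3}$$
Then $\Psi_z(\pm h)=\mp h$. The derivative of $\Psi_z$ on this two-cycle is
$$D=I-G^{-1}H+\delta\theta R,\qquad Ru=2\,\frac{(Hh)^THu}{\|Hh\|^2}\,G^{-1}h. \tag{4}$$
It is the identity on $\mathcal T_z$. Let $\bar D$ be the map it induces on $\mathbb R^n/\mathcal T_z$, which we identify with $(I-P_z)D$ on $\mathcal N_z$.

**Assumption 2 (A2).** On an open subset $M_0$ of $M$, the eigenvalue $\theta$ is positive and simple, the sign of $h$ is chosen continuously, and $\bar D$ has spectral radius less than one.

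The *basin* $\mathcal B(z)$ consists of those $u$ for which all iterates $\Psi_z^j(u)$ are defined and $(-1)^jH\Psi_z^j(u)$ tends to $Hh$ or to $-Hh$. Under A2, the set of pairs $(z,u)$ with $z\in M_0$ and $u\in\mathcal B(z)$ is open, and it contains $(z,\pm h(z))$.

The last assumption is used only where stated.

**Assumption 3 (A3).** The vector $F$ is constant on $M$.

This holds when the non-uniqueness comes from a redundant parametrization of the model. It holds in Examples 1 and 2 of [4], but not in Example 3 of [4]. Under A3, $J(z)$ vanishes on $\mathcal T_z$. Hence $A(z)$ maps $\mathcal N_z$ into itself, and $\theta$ is the largest eigenvalue of $\frac12H-A$ on $\mathcal N_z$.

## 3 Auxiliary results

We first give conditions under which the two-cycle is stable.

**Lemma 1.** *Suppose A1 holds.*

*a) Let $\theta(z)>0$ be simple, and suppose that $p=1$ or that $h$ is an eigenvector of $A$. Then $\bar D$ has spectral radius less than one if $\delta<1$, and also if $\delta=1$ and $Jh\ne0$.*

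*b) Let $\theta$ be positive and simple on a compact set $K\subset M$. For all sufficiently small $\delta$, the spectral radius of $\bar D$ is less than one throughout $K$. Under A3 it suffices that $\theta$ be nonnegative and simple on $K$, and the conclusion then holds at the points where $\theta>0$.*

**Proof** On the quotient, $I-G^{-1}H$ is self-adjoint for the inner product $u^THv$. The matrix $2G-H$ is positive semidefinite, with null space spanned by $h$. So $-1$ is a simple eigenvalue, with eigenvector $h$, and the others lie in $(-1,1)$. By (3),
$$\frac{h^THRh}{h^THh}=\frac{2\|h\|^2}{h^TGh}>0 .$$

In case a), the range of $R$ in the quotient is spanned by $h$. The other eigenvalues are therefore unchanged, and $-1$ becomes $-1+2\delta\alpha$, where $\alpha=\theta\|h\|^2/h^TGh\in(0,1]$. Moreover, $\alpha=1$ only if $Jh=0$.

In case b), $R$ depends only on the direction of $h$. Uniformly on $K$, the simple eigenvalue moves to
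$$-1+\frac{2\delta\theta\|h\|^2}{h^TGh}+O((\delta\theta)^2),$$
and the others stay inside the unit disk for small $\delta$. Under A3 we may work on $\mathcal N_z$. There $G\succeq\frac12H\succ0$ even when $\theta=0$, so the estimate remains uniform. □

For a hypersurface, a positive $\theta$ is always simple, because $H$ has rank one. In this case the basin is almost everything.

**Lemma 2.** *Suppose A1 holds with $p=1$ and $\theta(z)>0$, and that $\delta<1$ or $Jh\ne0$. Then $\mathcal B(z)$ contains every $u$ with $0<\|Hu\|<2\theta^{1/\delta}$. Its complement is a countable union of hyperplanes.*

**Proof** Write $H=bb^T$, and set
$$\varphi(\mu)=b^T(A+\mu I)^{-1}b,\qquad\chi(s)=s\varphi(s^\delta),\qquad s_*=\theta^{1/\delta}.$$
The frozen map multiplies $b^Tu$ by $1-\varphi(s^\delta)$, where $s=\|Hu\|$. So it sends $s$ to $s_+=|\chi(s)-s|$.

The function $\varphi$ is strictly decreasing, and $\varphi(\theta)=2$ by (3). Diagonalizing $A$ shows that $\chi$ is strictly increasing, unless $\delta=1$ and $Ab=0$. In that excluded case $h$ is parallel to $b$, and $Jh=0$. Since $\chi(s_*)=2s_*$, we obtain
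$$s<s_+<2s_*-s\quad(0<s<s_*),\qquad\qquad2s_*-s<s_+<s\quad(s>s_*).$$
Thus $|s-s_*|$ decreases strictly.

Consider an orbit that never hits $0$. By continuity, it has no positive accumulation point other than $s_*$. It cannot tend to $0$, since $s_+>s$ below $s_*$. Hence it converges to $s_*$, and the sign of $b^Tu$ eventually alternates.

Orbits starting in $(0,2s_*)$ never hit $0$. Finally, $\chi(s)-s$ is analytic and nonconstant, so only countably many values of $s$ ever reach $0$. □

Next we construct the drift. For $\varepsilon=\pm\eta$, the parameter at $z+\varepsilon u$ is $\|\nabla f(z+\varepsilon u)/\varepsilon\|^\delta$. This is a smooth function of $(z,u,\varepsilon)$ wherever $H(z)u\neq0$ and $\varepsilon$ is small, including at $\varepsilon=0$. So the LM map $\Phi$ has the expansion
$$\Phi(z+\varepsilon u)=z+\varepsilon\Psi_z(u)+\varepsilon^2\Theta_z(u)+O(|\varepsilon|^3), \tag{5}$$
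with $\Theta$ smooth, uniformly on compact sets of such pairs $(z,u)$.

**Lemma 3.** *Suppose A1 and A2 hold. There are unique smooth fields $V(z)\in\mathcal T_z$ and $w(z)\in\mathcal N_z$ on $M_0$ such that*
$$V+w=Dw+\Theta_z(h). \tag{6}$$
*Put $g=Hw+\frac12H'[h]h$ and $\beta=\delta\theta\,(Hh)^Tg/\|Hh\|^2$. For every $\tau\in\mathcal T_z$,*
$$\tau^TGV=-\|h\|^2\,\tau^T\nabla\theta+2(J\tau)^T\Bigl(F''[h,h]-\frac\beta\theta Jh\Bigr). \tag{7}$$
*In particular, under A3,*
$$V=-\frac{\|h\|^2}{\theta}\,\nabla\theta. \tag{8}$$

**Proof** Since $I-\bar D$ is invertible, the normal component of (6) determines $w$. The tangential component then determines $V$.

Differentiating the LM step with respect to $\varepsilon$, and using $G^{-1}Hh=2h$, gives
$$G\,\Theta_z(h)=-\tfrac12H'[h]h+2A'[h]h+\delta\theta\,\frac{(Hh)^TH'[h]h}{\|Hh\|^2}\,h .$$
Together with (4), this turns (6) into
$$GV+g=2A'[h]h+2\beta h .$$
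Multiply by $\tau^T$ and use
$$\tau^Tg=\tfrac12h^TH'[\tau]h,\qquad\tau^TA'[h]h=(Jh)^TF''[h,\tau]+(J\tau)^TF''[h,h].$$
Also, $\tau^TGh=\frac12\tau^THh=0$, so $\tau^Th=-(J\tau)^TJh/\theta$. Now (2) gives (7). Under A3 we have $J\tau=0$ and $G\tau=\theta\tau$, which gives (8). □

The field $V$ does not depend on the sign of $h$. Expansion (5) degenerates as $\mu\to0$, and the next lemma provides estimates that do not.

**Lemma 4.** *Suppose A1 and A3 hold, and let $A(\bar z)$ be positive definite on $\mathcal N_{\bar z}$. Let $x=z+e$ be near $\bar z$, with $e\ne0$. Let $\mu$ be its LM parameter, and $z_++e_+$ the next iterate. Then $\|e\|\le C\min\{1,\mu\}$, and*
$$e_+=e-(A+\mu I)^{-1}He+O\Bigl(\frac{\|e\|^2}{1+\mu}\Bigr),\qquad z_+=z-\frac{Q+O(\|e\|^3)}{\mu}. \tag{9}$$
*Here the matrices are evaluated at $z$, and $Q\in\mathcal T_z$ is defined by*
$$\tau^TQ=\tfrac12e^TH'[\tau]e-F''[e,\tau]^TJ(A+\mu I)^{-1}He,\qquad\tau\in\mathcal T_z.$$
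*Moreover, let $\nu=(e^TH(z)e)^{1/2}$, let $\nu_+$ be its value at the next iterate, and let $\rho$ be the spectral radius of $I-(A+\mu I)^{-1}H$ on $\mathcal N_z$. Then*
$$\nu_+\le\nu\Bigl(\rho+\frac{C\|e\|}{1+\mu}\Bigr). \tag{10}$$

**Proof** Near $\bar z$ we have $\|\nabla f\|\le1$, so $\mu\ge\|\nabla f\|\ge c\|e\|$.

Split $A(x)$, the gradient $\gamma=\nabla f(x)$ and the step $d$ according to $\mathcal T_z\oplus\mathcal N_z$. For $\tau\in\mathcal T_z$, A3 gives $J(x)\tau=F''[e,\tau]+O(\|e\|^2\|\tau\|)$. Hence
$$A_{TT}=O(\|e\|^2),\qquad A_{TN}=O(\|e\|),\qquad A_{NN}=A(z)|_{\mathcal N_z}+O(\|e\|).$$
Also $\gamma_N=He+O(\|e\|^2)$ and $\tau^T\gamma_T=\frac12e^TH'[\tau]e+O(\|e\|^3\|\tau\|)$.

Eliminating $d_N$ from (1) gives
$$\bigl(\mu I+O(\|e\|^2)\bigr)d_T=-\gamma_T+A_{TN}(A_{NN}+\mu I)^{-1}\gamma_N=-Q+O(\|e\|^3).$$
Since $Q=O(\|e\|^2)$ and $\|e\|\le C\mu$, it follows that
$$d_T=-\frac{Q+O(\|e\|^3)}{\mu}=O\Bigl(\frac{\|e\|}{1+\mu}\Bigr).$$
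Substituting back,
$$d_N=-(A+\mu I)^{-1}He+O\Bigl(\frac{\|e\|^2}{1+\mu}\Bigr).$$
The point $z+e+d_N$ projects onto $z$. Therefore $z_+=z+d_T+O(\|e\|\|d_T\|)$, and (9) follows.

Finally, $I-(A+\mu I)^{-1}H$ is self-adjoint on $\mathcal N_z$ for the inner product given by $H(z)$. Replacing $H(z)$ by $H(z_+)$ changes the norm of $e_+$ by a factor $1+O(\|z_+-z\|)$. This proves (10). □

## 4 Motion along the solution set

The first theorem does not require A3.

**Theorem 1.** *Suppose A1 and A2 hold. Let $K\subset M_0$ be compact, and let $\mathcal K$ be a compact set of pairs $(z,u)$, with $z$ in the interior of $K$ and $u\in\mathcal B(z)$. There are $\eta_0>0$ and $q\in(0,1)$ with the following property.*

*For $\eta\le\eta_0$ and $x_0=z+\eta u$ with $(z,u)\in\mathcal K$, there are a sign and points $\zeta_k\in M$, with $\zeta_0=z$, such that*
$$\begin{aligned}x_k&=\zeta_k\pm(-1)^k\eta\,h(\zeta_k)+O(\eta q^k+\eta^2),\\ \mu_k&=\theta(\zeta_k)+O(q^k+\eta),\\ \zeta_{k+1}&=\zeta_k+\eta^2V(\zeta_k)+O(\eta q^k+\eta^3),\end{aligned} \tag{11}$$
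*as long as $\zeta_0,\dots,\zeta_k\in K$.*

*Let $Z$ solve $\dot Z=V(Z)$ with $Z(0)=z$. Suppose that, for all these $z$, it remains in a fixed compact subset of the interior of $K$ during $[0,\bar t\,]$. Then, for sufficiently small $\eta$ and $k\eta^2\le\bar t$,*
$$x_k=Z(k\eta^2)+O(\eta),\qquad\mu_k=\theta(Z(k\eta^2))+O(q^k+\eta). \tag{12}$$

**Proof** *Coordinates.* For $\zeta\in M_0$ and $\xi\in\mathcal N_\zeta$, put
$$X_\varepsilon(\zeta,\xi)=\zeta+\varepsilon h(\zeta)+\varepsilon^2w(\zeta)+\xi .$$
For small $|\varepsilon|$ this is a small smooth perturbation of the tubular neighborhood map. It therefore gives coordinates on a fixed neighborhood of $K$, with a uniformly smooth inverse. At points within $O(|\varepsilon|)$ of $\zeta$, the derivative of the coordinate $\xi$ is $I-P_\zeta+O(|\varepsilon|)$.

*One step.* Let $x=X_\varepsilon(\zeta,\varepsilon y)$, with $\varepsilon=\pm\eta$ and $y$ small. Apply (5) with $u=h+\varepsilon w+y$, and then (6):
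$$\Phi(x)=\zeta-\varepsilon h+\varepsilon^2(V+w)+\varepsilon Dy+O\bigl(\eta(\|y\|^2+\eta\|y\|+\eta^2)\bigr).$$
Let $\hat\zeta$ be the projection of $\zeta+\eta^2V(\zeta)$ onto $M$. The first three terms on the right add up to $X_{-\varepsilon}(\hat\zeta,0)+O(\eta^3)$. Writing $\Phi(x)=X_{-\varepsilon}(\zeta_+,-\varepsilon y_+)$, we obtain
$$\begin{aligned}\zeta_+&=\zeta+\eta^2V(\zeta)+O(\eta\|y\|+\eta^3),\\ y_+&=-\bar Dy+O(\|y\|^2+\eta\|y\|+\eta^2).\end{aligned} \tag{13}$$

*Contraction.* Define
$$|y|_\zeta^2=\sum_{j\ge0}\|(\bar D(I-P_\zeta))^jy\|^2 .$$
By A2 these norms depend continuously on $\zeta$, and $\bar D$ contracts them uniformly near $K$. Since $\zeta_+-\zeta=O(\eta)$, there are $q<1$ and $r_1>0$ such that, for small $\eta$,
$$|y|_\zeta\le r_1\quad\Longrightarrow\quad|y_+|_{\zeta_+}\le q|y|_\zeta+C\eta^2\le r_1 .$$

*Initial steps.* Fix $(z,u)\in\mathcal K$. For some $j$, the normal component of $\Psi_z^j(u)\mp h$ has norm less than $r_1/2$. By (5),
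$$x_j=z+\eta\Psi_z^j(u)+O(\eta^2).$$
So $x_j=X_\varepsilon(\zeta_j,\varepsilon y_j)$, with $\varepsilon=\pm\eta$, $\zeta_j=z+O(\eta)$ and $|y_j|_{\zeta_j}\le r_1$. The same $j$ works for nearby pairs, so $j$ is bounded on $\mathcal K$. Set $\zeta_k=z$ for $k<j$. For these finitely many indices, (11) holds after enlarging the constants.

*Conclusion.* For $k\ge j$ we have $\|y_k\|\le C(q^k+\eta^2)$. This gives the first line of (11), and (13) gives the third. The second follows from
$$\mu_k=\|H(\zeta_k)(h(\zeta_k)+y_k)+O(\eta)\|^\delta$$
and (3).

The third line is Euler's method with step $\eta^2$. Its perturbations add up to $O(\eta)$ over $\bar t/\eta^2$ steps. Gronwall's inequality gives $\zeta_k=Z(k\eta^2)+O(\eta)$, which keeps $\zeta_k$ in $K$ and proves (12). □

### 4.1 Constant residual vector

By (8), the drift decreases $\theta$. As $\theta\to0$, however, the two-cycle shrinks to a point and its stability degenerates. The next theorem handles this final stage. It is independent of Theorem 1, and $\eta$ need not be small.

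**Theorem 2.** *Suppose A1 and A3 hold, and let $\delta\in(0,1]$. Let $z_*\in M$ be such that $\theta(z_*)=0$ is a simple eigenvalue on $\mathcal N_{z_*}$ and $\nabla\theta(z_*)\ne0$. There are $r_0,C>0$ such that, for all $\eta\in(0,1]$ and $r\le r_0$, the conditions*
$$\|x_0-z_*\|\le r,\qquad\mu_0\le r$$
*imply that the LM sequence stays within $C\sqrt r$ of $z_*$ and converges to a point of $M$.*

For each fixed $\eta$, these conditions describe a full neighborhood of $z_*$.

**Proof** On $\mathcal N_{z_*}$ we have $A\succeq\frac12H\succ0$, so Lemma 4 applies. Write $x_k=z_k+e_k$ and $\theta_k=\theta(z_k)$, and assume that the iteration does not stop. The quantities $\mu_k$, $(\|e_k\|/\eta)^\delta$ and $(\nu_k/\eta)^\delta$ are comparable.

We work in the region $\|x-z_*\|\le r_1$, $\mu\le r_1$, where $r_1$ is a small constant. We shall prove
$$\|x_k-z_*\|\le C\sqrt r,\qquad\mu_k\le Cr \tag{14}$$
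up to and including the first exit from this region. For small $r_0$, this shows that there is no exit.

*An invariant cone.* Let $L$ equal $I-A^{-1}H$ on $\mathcal N_{z_*}$ and zero on $\mathcal T_{z_*}$. It has the simple eigenvalue $-1$, with a unit eigenvector $h_*$. On the complementary invariant subspace, $L$ has norm $q<1$ for a suitable norm $|\cdot|$. Write $e_k=a_kh_*+b_k$ accordingly. By (9), $e_{k+1}=Le_k+O(r_1\|e_k\|)$, so
$$|a_{k+1}+a_k|\le Cr_1(|a_k|+|b_k|),\qquad|b_{k+1}|\le q|b_k|+Cr_1(|a_k|+|b_k|).$$
Fix a small $\kappa>0$, and then take $r_1$ small compared with $\kappa$. The cone $|b|\le\kappa|a|$ is then invariant. Outside it, $|b_{k+1}|\le\frac{1+q}2|b_k|$.

*Before entering the cone.* Let $j\le\infty$ be the first index in the cone. For $k\le j$,
$$\|e_k\|\le C\Bigl(\frac{1+q}2\Bigr)^k\|e_0\|,\qquad\mu_k\le Cr .$$
By (9), $\|z_{k+1}-z_k\|\le C\|e_k\|$, so $z_k$ moves by $O(r)$ in total. If $j=\infty$, the proof is complete. Otherwise $\theta_j=O(r)$.

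*Descent inside the cone.* Since $A^{-1}Hh_*=2h_*$, identity (2) shows that
$$Q=a_k^2\bigl(\nabla\theta(z_*)+O(\kappa+r_1)\bigr)$$
in the cone. For $\kappa$ and $r_1$ small enough, (9) then gives
$$\theta_k-\theta_{k+1}\ge c\,\frac{\|e_k\|^2}{\mu_k}\ge c'\|z_{k+1}-z_k\|,\qquad k\ge j. \tag{15}$$

*The parameter stays small.* On $\mathcal N_z$ we have
$$cI\preceq H\preceq2(A+\mu I)-2(\mu-\theta)I .$$
Hence $\rho\le1-c(\mu-\theta)$ whenever $\mu\ge\theta$ in our region, and (10) gives
$$\nu_{k+1}\le\nu_k\bigl(1-c(\mu_k-\theta_k)+C\|e_k\|\bigr)\qquad\text{if }\mu_k\ge\theta_k. \tag{16}$$

If $\mu_k\ge2\theta_k$, then $\mu_k-\theta_k\ge\mu_k/2$. Use the elementary inequality
$$C\|e_k\|-\tfrac c2\mu_k\le C'\|e_k\|^2/\mu_k$$
together with (15). This gives $\nu_{k+1}\le\nu_k\exp(C(\theta_k-\theta_{k+1}))$. Over any run of such indices, $\nu_k$ therefore grows by a factor of at most $\exp(Cr_1)$.

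If instead $\mu_k<2\theta_k$, then $\mu_k<2\theta_j\le Cr$, and $\mu_{k+1}\le C\mu_k$ by (9). The two cases together give $\mu_k\le Cr$, and hence $\|e_k\|\le Cr$.

*The path is short.* Let $i\le\infty$ be the first index $i\geq j$ with $\theta_i\le-\sqrt r$. Each step changes $\theta$ by $O(r)$. By (15), the path from $z_j$ up to index $i$ has length $O(\sqrt r)$.

For $k\ge i$ and small $r_0$, (16) gives $\nu_{k+1}\le(1-\frac c2\sqrt r)\nu_k$. The remaining length is thus at most
$$C\sum_{k\ge i}\|e_k\|\le Cr/\sqrt r=C\sqrt r .$$
This proves (14).

The sequence $\{z_k\}$ has finite length, so it converges. By (15), $\sum\|e_k\|^2/\mu_k<\infty$, and hence $e_k\to0$. □

**Remark 2.** At $z_*$ we have $Sh_*=\frac12Hh_*$. The constant $\sigma$ in Assumption 3 of [4] therefore satisfies $\sigma\ge\omega/2$, and the theorems of [4] do not apply. Moreover, $\theta>0$ at minimizers arbitrarily close to $z_*$, and there the Gauss-Newton iteration matrix has an eigenvalue below $-1$.

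We can now answer the question in the introduction.

**Theorem 3.** *Suppose A1 and A3 hold. Let $\Gamma\subset M$ be a compact arc of an integral curve of $-\nabla\theta$, from a point $z$ with $\theta(z)>0$ to a point $z_*$ with $\theta(z_*)=0$. Assume that $\theta$ is simple on $\Gamma$.*

*a) Suppose that $\bar D$ has spectral radius less than one on $\Gamma\setminus\{z_*\}$, as it does for all sufficiently small $\delta$. Let $u\in\mathcal B(z)$ and $x_0=z+\eta u$. For all sufficiently small $\eta$, the LM sequence converges to a point of $M$. This limit tends to $z_*$ as $\eta\to0$.*

*b) Suppose that $p=1$ and that $J\neq0$ at every point of $\Gamma$, and let $\delta\in(0,1]$. For every $\epsilon>0$ there are $r,\eta_0>0$ such that the following holds for all $\eta\le\eta_0$ and all $x_0$ with $\|x_0-z\|\le r$. The LM sequence either reaches $M$ in finitely many steps, or converges to a point of $M$ within $\epsilon$ of $z_*$.*

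**Proof** a) The claim about small $\delta$ is Lemma 1 b). The gradient $\nabla\theta$ does not vanish on $\Gamma$, since a nonconstant integral curve cannot reach an equilibrium in finite time. A2 holds on a neighborhood of $\Gamma\setminus\{z_*\}$. By (8), the solution $Z$ starting at $z$ traverses $\Gamma$ and tends to $z_*$.

Given $r_2\le r_0$, choose $\bar t$ such that $\|Z(\bar t)-z_*\|$ and $\theta(Z(\bar t))$ are less than $r_2/2$. By (12), for small $\eta$, the iterate of index $\lfloor\bar t/\eta^2\rfloor$ satisfies the hypotheses of Theorem 2 with radius $r_2$. The sequence therefore converges to a point within $C\sqrt{r_2}$ of $z_*$, and $r_2$ is arbitrary.

b) By A3, $J\ne0$ means that $A$ is positive on the normal line. So Lemmas 1 a), 2 and 4 apply. For a fixed $r_2$, the argument in a) is uniform for $(z',u)$ in a compact set, with $z'$ near $z$ and $u\in\mathcal B(z')$. It therefore suffices to show that a sequence which does not stop reaches a point $z'+\eta u$ of this kind.

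Choose $\Lambda$ so large that $\rho\le1-c/\mu$ near $z$ whenever $\mu\ge\Lambda$. While $\mu_k\ge\Lambda$, (9) and (10) give, for small $r$,
$$\nu_{k+1}\le\Bigl(1-\frac c{2\mu_k}\Bigr)\nu_k,\qquad\|z_{k+1}-z_k\|\le C\nu_k(\nu_k-\nu_{k+1}).$$
So $\mu_k$ falls below $\Lambda$ after finitely many steps, during which $z_k$ moves by $O(r^2)$.

From then on, put $s_k=\mu_k^{1/\delta}$ and $s_*=\theta(z)^{1/\delta}$. Let $\lambda$ and $a$ be the nonzero eigenvalues of $H$ and $A$. While $s_k$ is bounded, (9) gives
$$\frac{s_{k+1}}{s_k}=\Bigl|1-\frac{\lambda(z_k)}{a(z_k)+s_k^\delta}\Bigr|+O(\eta),\qquad\|z_{k+1}-z_k\|\le C\eta^2s_k^{2-\delta}.$$
Recall that $\theta=\lambda/2-a$. For small $r$ and $\eta$, the ratio is at most $1-c$ when $\frac32s_*\le s_k\le\Lambda^{1/\delta}$. It lies in $[1+c,C]$ when $0<s_k\le s_1$, for a small constant $s_1$ with $Cs_1\le\frac32s_*$.

Hence $s_k$ enters $[s_1,\frac32s_*]$. Summing geometric series shows that $z_k$ moves by $O(\eta^2)$ in the meantime. At that moment $x_k=z_k+\eta u$, with $u\in\mathcal N_{z_k}$ and
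$$\tfrac12s_1\le\|H(z_k)u\|\le\tfrac74s_* .$$
By Lemma 2, these pairs form a compact set of the required kind. □

### 4.2 Varying residual vector

Without A3, the last term of (7) need not vanish. It is subject to no restriction at all.

**Theorem 4.** *Let $\delta\in(0,1]$. Let $\theta_0>0$ be a smooth function and $V_0$ a smooth vector field on $\mathbb R^\ell$. There is a smooth $F:\mathbb R^{\ell+1}\to\mathbb R^{2\ell+2}$ satisfying A1 and A2 on $M=\mathbb R^\ell\times\{0\}$, with threshold $\theta_0$ and drift $V_0$. If $\theta_0$ is constant, then $f$ does not depend on the first $\ell$ variables.*

**Proof** Let $E(z)=(\cos z_1,\sin z_1,\dots,\cos z_\ell,\sin z_\ell)$, so that $\|E\|^2=\ell$ and $E'^TE'=I$. For a vector field $W$ to be chosen, define
$$F(z,v)=\Bigl(E\bigl(z+v^2W(z)\bigr),\ \ v,\ \ 1+\bigl(\theta_0(z)+\tfrac12\bigr)v^2\Bigr). \tag{17}$$
Then
$$2f=\ell+v^2+\bigl(1+(\theta_0+\tfrac12)v^2\bigr)^2,$$
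which proves the last assertion.

On $M$ we have $A=I$ and $H=\operatorname{diag}(0,\dots,0,2+2\theta_0)$. Thus A1 holds and $\theta=\theta_0$. The vector $h$ is normal, with $\|h\|=\theta_0^{1/\delta}/(2+2\theta_0)$. Lemma 1 a) gives A2.

For tangent $\tau$, we have $(J\tau)^TJh=0$ and $(J\tau)^TF''[h,h]=2\|h\|^2\tau^TW$. So (7) becomes
$$(1+\theta_0)V=\|h\|^2(4W-\nabla\theta_0).$$
Choosing $W=\frac14\bigl(\nabla\theta_0+(1+\theta_0)V_0/\|h\|^2\bigr)$ gives $V=V_0$. □

## 5 Illustrative examples

### Example 1: convergence to a sharper minimizer

Replace the cubes in Example 2 of [4] by squares:
$$F(x)=\begin{bmatrix}x_1^2-x_1x_2+1\\x_1^2+x_1x_2+1\end{bmatrix}.$$
The minimizers form the line $x_1=0$, where $F=(1,1)^T$. The Jacobian has rank two off this line and rank at most one on it. In the normal direction,
$$H=4+2x_2^2,\qquad A=2x_2^2,\qquad\theta=2-x_2^2 .$$
For $\delta=1$, formula (8) gives the drift
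$$\dot x_2=\frac{x_2(2-x_2^2)}{2(2+x_2^2)^2}.$$

Take $0<\xi<\sqrt2$ and a small $\eta$. By Theorem 3 b), every sequence started close enough to $(0,\xi)$ either lands exactly on the line or converges to a minimizer close to $(0,\sqrt2)$. The Hessian eigenvalue *increases* along the way. The sharpness-reducing flow of [7] points in the opposite direction, towards the origin.

### Example 2: perpetual circulation

In Theorem 4, take $\ell=2$, $\theta_0=1$ and
$$V_0(z)=(1-\|z\|^2)z+(-z_2,z_1).$$
Start at $x_0=(z,0)+\eta u$, with $\|z\|=1$ and $u$ in the basin. Let $K$ be the annulus $\frac12\le\|z\|\le2$.

By (11), the quantity $\|\zeta_k\|-1$ is multiplied at each step by a factor in $(0,1-c\eta^2]$, up to an error $O(\eta q^k+\eta^3)$. It therefore remains $O(\eta)$, and (11) holds for all $k$. The polar angle increases by $\eta^2+O(\eta q^k+\eta^3)$ per step.

So, for small $\eta$, the LM sequence goes around the circle forever. Gradient descent would never change $z$, since $f$ does not depend on it.

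### Example 3: Theorem 2 needs a constant residual vector

Use (17) near the origin, with $\ell=1$, $\theta_0(z)=z$ and $W=\frac12$. Then $\theta(z)=z$, and every hypothesis of Theorem 2 except A3 holds at the origin. Solving (1) gives
$$v_+=-v\Bigl(\frac{1+2z-\mu}{1+\mu}+O(v^2)\Bigr),\qquad z_+=z+v^2\Bigl(\frac{1+2z-\mu}{(1+\mu)^2}+O(v^2)\Bigr).$$

Fix $\eta$ and $\delta$, and let $z_0>0$ and $v_0\ne0$. Suppose that the sequence stays in a sufficiently small fixed neighborhood of the origin. Then $v_k\ne0$ for all $k$, and $z_k$ increases to a limit $z_\infty>0$. This forces $v_k\to0$ and $\mu_k\to0$. But then $|v_{k+1}/v_k|\to1+2z_\infty>1$, a contradiction.

Hence every such sequence leaves the neighborhood, however close to the origin it starts.

### Example 4: two examples of [4]

In Example 3 of [4], the Hessian is $\operatorname{diag}(0,1)$, and
$$A(x)=\begin{bmatrix}\frac1{81}+x_2^2&\frac19\\[2pt]\frac19&1\end{bmatrix}.$$
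On $M=\{x_2=0\}$ this gives $\theta=(\sqrt{7537}-83)/324\approx0.0118$. Both $A'$ and $H'$ vanish on $M$, so $\Theta_z=0$ and $V=0$. For small $\eta$ and a start in the basin, the iterates oscillate with $\mu_k\approx\theta$, and there is no drift at order $\eta^2$.

In Example 4 of [4], $M$ is a single point, with $H=\operatorname{diag}(4,2)$ and $A=\operatorname{diag}(0,2)$. So $\theta=2$. For $\delta<1$, Lemma 1 a) and Theorem 1 apply. For small $\eta$ and a start in the basin, the iterates oscillate forever across the minimizer, with $\mu_k=2+O(q^k+\eta)$.

## 6 Conclusions and future perspectives

Under our assumptions, an LM iteration that is repelled by a non-isolated minimizer still behaves in an orderly way. Its parameter settles at the local stability threshold, and the oscillation carries the iterates along the solution set with the velocity given by (7).

For a constant residual vector, this motion reduces the threshold. The iteration converges if the descent curve reaches a point where the threshold vanishes and is still simple. For a varying residual vector, the objective function alone does not determine the motion.

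Several matters remain open. We have not treated multiple eigenvalues, unstable two-cycles, or the size of the basin in codimension greater than one. Theorem 2 gives no rate of convergence. Finally, the term $2(J\tau)^TF''[h,h]$ in (7) is exactly the one that geodesic acceleration [15] subtracts from the step. It would be interesting to know when that correction restores self-stabilization for a varying residual vector.
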